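\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Phase Retrieval of Radar Waveforms from Arbitrary Samples of the Ambiguity Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ambiguity function (AF) of a radar waveform is a phaseless function of delay and Doppler frequency, and often only some of its samples are prescribed. Pinilla, Mishra, Sadler and Arguello showed that $3B-1$ samples, taken in three particular Doppler bins, determine almost every signal of length $N$ and bandwidth $B\le N/2$. We prove that neither the band limit nor a particular placement is needed when $N$ is a large prime. For an absolute constant $C$, \emph{every} set of at least $CN(\log N/\log\log N)^2$ samples that includes the origin determines almost every signal in $\C^N$, up to trivial ambiguities. For samples at random positions the threshold is $(2+o(1))N$, and it is $(1+o(1))N$ if the power spectrum is known. For $5\le B\le N/2$ and any $N$, we also lower the earlier sample counts while allowing essentially arbitrary delays.
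\end{abstract}

\noindent\textbf{Keywords:} Ambiguity function, band-limited signals, Chebotarev's theorem, phase retrieval, radar waveforms, random sampling.

\section{Introduction}
Since the work of Woodward \cite{woodward}, radar waveforms have been judged by their ambiguity function (AF), which records the response of a matched filter to delayed and Doppler-shifted echoes. Designing a waveform from prescribed values of this function is an inverse problem. Its first question is whether those values single out one waveform.

Let $\omega=e^{2\pi i/N}$. The AF of $x\in\C^N$, with indices in $\Z_N$, is
\begin{equation}\label{eq:AF}
A_x[p,k]=\Big|\sum_{n\in\Z_N}x_n\overline{x_{n-p}}\,\omega^{-nk}\Big|^2,\qquad (p,k)\in\Z_N^2 .
\end{equation}
Here $p$ is the delay and $k$ is the Doppler bin. Direct substitution gives the following properties.
\begin{description}
\item[P1] $A_x[0,0]=\|x\|^4$.
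\item[P2] $A_x[-p,-k]=A_x[p,k]$.
\item[P3] The AF of $(\omega^{sn^2}x_n)_n$ is $A_x[p,k-2sp]$, for $s\in\Z_N$.
\item[P4] $A_x[p,k]=A_{\tilde x}[k,-p]$, where $\tilde x$ is the unitary discrete Fourier transform of $x$.
\end{description}
The AF is unchanged by the following \emph{trivial ambiguities}.
\begin{description}
\item[T1] Rotation $e^{i\phi}x_n$, with $\phi\in\R$.
\item[T2] Translation $x_{n-a}$, with $a\in\Z_N$.
\item[T3] Reflection $x_{-n}$.
\item[T4] Modulation $\omega^{bn}x_n$, with $b\in\Z_N$.
\end{description}
They generate a compact group $\G$ whose orbits are finite unions of circles. Recovering the orbit $\G x$ from samples of \eqref{eq:AF} is a phase retrieval (PR) problem with quartic measurements. We ask which sets of samples suffice.

\subsection{Prior art}
Garrig\'os, Jaming and Poly proved that the complete aperiodic AF determines almost every finite sequence; see \cite[Theorem 4.3]{bgj}. The closest work to ours is that of Pinilla, Mishra, Sadler and Arguello \cite[Proposition 1]{pmsa}, which is related to a result on frequency-resolved optical gating \cite{bee}. It states that $3B-1$ samples determine almost every $B$-band-limited signal when $B\le N/2$, and that $2B-1$ samples do so if the power spectrum is known. The samples lie in the Doppler bins $0$, $1$ and $B-1$. The experiments in \cite{pmsa} use other undersampling patterns, which the proposition does not cover.

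Later work has concentrated on algorithms. WaveMax \cite{wavemax} is a convex program for a fractional Fourier version of the AF. The convex relaxation in \cite{wavex} treats \eqref{eq:AF} and relies on \cite{pmsa} for its sample count. Bartusel \cite{bartusel} studies sampling sets for the complex-valued AF, where the phases are available. General algebraic results show that $d+1$ generic measurements from a nondegenerate irreducible family identify a point of a $d$-dimensional variety \cite{ggu}. As its authors note, that theorem does not apply to a finite family of measurements, such as our grid. We know of no published guarantee for arbitrary or uniformly random subsets of the samples \eqref{eq:AF}.

\begin{table}[ht]
\centering
\caption{Comparison with prior art. Counts in brackets assume a known power spectrum.}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Result & Signals (almost all) & Positions & Samples\\
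\midrule
\cite{bgj} & finite sequences & complete aperiodic AF & all\\
\cite{pmsa} & $B\le N/2$ & three fixed Doppler bins & $3B-1$ \ [$2B-1$]\\
Theorem~\ref{thm:any} & $\C^N$, $N$ a large prime & origin, the rest arbitrary & $O(N(\log N/\log\log N)^2)$\\
Theorem~\ref{thm:random} & $\C^N$, $N$ a large prime & origin, the rest random & $(2+o(1))N$ \ [$(1+o(1))N$]\\
Theorem~\ref{thm:band} & $5\le B\le N/2$ & free delays in each bin & $3B-2$ \ [$2B-4$]\\
\bottomrule
\end{tabular}
\end{table}

Our proofs borrow three ideas. Lawrence, Pfander and Walnut \cite{lpw} combined extremal monomials with Chebotarev's theorem to show that, in prime dimension $N$, any $N$ time-frequency shifts of a generic vector are linearly independent. Connelly \cite{connelly} used, in graph rigidity, the fact that two configurations with the same generic measurements satisfy the same tangent constraints. Gortler, Healy and Thurston \cite{ght} counted preimages of a real measurement map after removing a set of codimension two.

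\subsection{Our contributions}
Theorem~\ref{thm:any} removes both the band limit and the sampling structure from \cite[Proposition 1]{pmsa}. An adversary may erase all but a fraction $N^{-1+o(1)}$ of the AF, sparing only the origin, and almost every signal is still determined. The count is optimal up to the factor $(\log N/\log\log N)^2$, and the statement fails for every large composite $N$.

Theorem~\ref{thm:random} finds the sharp threshold for random sampling. The leading constants $3$ and $2$ of \cite{pmsa} become $2$ and $1$, now at full bandwidth. Theorem~\ref{thm:band} returns to band-limited signals of any length. It implies both statements of \cite[Proposition 1]{pmsa} for $B\ge5$.

Section~\ref{sec:problem} gives a uniqueness criterion and the main theorem. Sections~\ref{sec:random} and~\ref{sec:band} treat random sampling and band-limited signals, and Section~\ref{sec:summary} concludes. The appendices contain the proofs of the criterion and of the main theorem.

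Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. A real polynomial on $\C^n$ is also regarded as a polynomial on $\C^{2n}$, in independent variables $x$ and $y$, where $y$ stands for $\bar x$. Ranks are those of the Jacobian in $(x,y)$. For a real map at a point $(x,\bar x)$, this is the usual real rank. A \emph{trigonometric polynomial} is a function $\sum_{j\in\Z_N}c_jz^j$ on the $N$-th roots of unity. Its \emph{spectrum} is $\{j:c_j\neq0\}$, and its number of \emph{terms} is the size of its spectrum.

\section{Problem Formulation}\label{sec:problem}
\begin{definition}
A pattern $\Lambda\subset\Z_N^2$ is \emph{identifying} if, for almost every $x\in\C^N$, every $x'\in\C^N$ with $A_{x'}=A_x$ on $\Lambda$ belongs to $\G x$. It is \emph{identifying given the power spectrum} if this holds for every such $x'$ that also satisfies $|\tilde x'|=|\tilde x|$ entrywise.
\end{definition}
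The exceptional signals form a semialgebraic set. It is therefore null exactly when it lies in the zero set of a nonzero real polynomial, which is the meaning of ``almost all'' in \cite{pmsa}.

\subsection{A uniqueness criterion}
We need three lemmas. The first is a form of Chebotarev's theorem on the minors of the Fourier matrix.

\begin{lemma}[see \cite{tao}]\label{lem:cheb}
If $N$ is prime, a nonzero trigonometric polynomial with at most $r$ terms vanishes at fewer than $r$ of the $N$-th roots of unity.
\end{lemma}

The other two share the following setting. Let $n\ge3$, and let $G$ be a compact group of unitary $n\times n$ matrices. Its identity component $T$ is assumed to be either $\{e^{i\phi}I\}$ or $\{\diag(e^{i(\phi+j\psi)})_j\}$, with $\phi,\psi\in\R$. Put $d=2n-\dim T$. Let $F$ be a $G$-invariant map on $\C^n$ whose components are homogeneous real polynomials, and suppose that $\|x\|^2$ is a linear combination of them. Then $F$ is proper and has rank at most $d$ everywhere.

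\begin{lemma}\label{lem:criterion}
Assume the following.
\begin{description}
\item[C1] The $d\times d$ minors of the Jacobian of $F$ have no nonconstant common factor in $\C[x,y]$.
\item[C2] There is a point $x\in\C^n$, with no zero entry and at which $F$ has rank $d$, such that
\begin{equation}\label{eq:partner}
F(x')=F(x)\quad\text{and}\quad \im dF(x')\subset\im dF(x)
\end{equation}
imply $x'\in Gx$.
\end{description}
Then $F^{-1}(F(x))=Gx$ for almost every $x\in\C^n$.
\end{lemma}

We check these conditions by making some entries of the signal small. Given integer weights $w_j\ge0$, let $D_\eta=\diag(\eta^{w_j})$ for $\eta>0$. The \emph{leading part} $f^0$ of a nonzero polynomial $f$ is the coefficient of the lowest power of $\eta$ in $f(D_\eta x,D_\eta y)$.

\begin{lemma}\label{lem:leading}
Let $f=(f_i)$ be a list of polynomials in the components of $F$, with complex coefficients, and let $f^0=(f_i^0)$.
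\begin{enumerate}
\item[(a)] If $f^0$ has rank $d$ at some point of every irreducible hypersurface in $\C^{2n}$, then \textbf{C1} holds.
\item[(b)] Let $\xi\in\C^n$ have no zero entry, and let $f^0$ have rank $d$ at $\xi$. Then $F$ has rank $d$ at $D_\eta\xi$ for small $\eta$. If $\xi_\eta\to\xi$ and $F(D_\eta\xi_\eta)=F(D_\eta\xi)$ along a sequence $\eta\to0$, then eventually $\xi_\eta\in T\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proofs of Lemmas~\ref{lem:criterion} and~\ref{lem:leading}]
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Uniqueness for arbitrary sampling patterns}
Our main result is the following.

\begin{theorem}\label{thm:any}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be prime, and put $L=\lceil 11\log N/\log\log N\rceil$. Then every $\Lambda\subset\Z_N^2$ with
\[
(0,0)\in\Lambda\qquad\text{and}\qquad|\Lambda|\ge36L^2N
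\]
is identifying.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By \textbf{P1}, including the origin amounts to knowing the energy of the waveform. The proof tests \textbf{C2} on a signal with $L$ large entries and $N-L$ small ones. For most delays, its AF is nearly a trigonometric polynomial with $O(L^2)$ terms, so Lemma~\ref{lem:cheb} makes the sample positions irrelevant. The main difficulty is that a competing signal need not have this shape. The tangent condition in \eqref{eq:partner} forces it to.

The next proposition limits how far the theorem can be improved.

\begin{proposition}\label{prop:lower}
\emph{(i)} No pattern with fewer than $2N-1$ points is identifying. No pattern with fewer than $N-1$ points is identifying given the power spectrum.

\emph{(ii)} If $N$ is composite, some pattern that contains the origin and has at least $N^{3/2}$ points is not identifying.
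\end{proposition}
\begin{proof}
(i) In both cases the data form a polynomial map on $\R^{2N}$ with at most $2N-2$ components. Its rank is maximal on an open set of full measure. There its fibres have dimension at least two, while $\G$-orbits have dimension one.

(ii) Let $q\le\sqrt N$ be a prime factor of $N$, and take the $N^2/q$ points whose delay is divisible by $q$. Multiplying the entries $x_n$ with $q\mid n$ by a common phase leaves these samples unchanged. Together with \textbf{T1}, this puts a two-dimensional torus in almost every fibre.
\end{proof}

\section{Random Sampling}\label{sec:random}
Theorem~\ref{thm:any} says that a nontrivial family of competitors can agree with the signal on only a tiny fraction of the grid. A random sample therefore almost always cuts such a family down, and this yields the sharp threshold.

\begin{theorem}\label{thm:random}
Let $N$ be a sufficiently large prime. Let $\Lambda$ consist of the origin and $m$ independent uniform points of $\Z_N^2$.
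\begin{enumerate}
\item[(i)] If $m\ge2N+4N/\log N$, then $\Lambda$ is identifying with probability at least $1-e^{-N/2}$.
\item[(ii)] If $m\ge N+3N/\log N$, then $\Lambda$ is identifying given the power spectrum with probability at least $1-e^{-N/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta=36L^2/N$, so that $\log(5\theta)=-(1-o(1))\log N$. For $\lambda\in\Z_N^2$, regard $\Delta_\lambda=A_x[\lambda]-A_{x'}[\lambda]$ as a quartic on $\C^{4N}$. Call a subvariety $Z\subset\C^{4N}$ \emph{ambiguous} if, for a set of $x\in\C^N$ of positive measure, there is $x'\notin\G x$ with $\|x'\|=\|x\|$ and $(x,\bar x,x',\bar x')\in Z$.

An ambiguous $Z$ has dimension at least $2N$, because its projection to the first $2N$ coordinates is Zariski dense. By Theorem~\ref{thm:any}, fewer than $\theta N^2$ of the $\Delta_\lambda$ vanish identically on $Z$.

Let $\lambda_1,\dots,\lambda_m$ be the random points. Start with the list $\mathcal Z_0=\{\C^{4N}\}$. Form $\mathcal Z_j$ by replacing each $Z\in\mathcal Z_{j-1}$ with the ambiguous irreducible components of $Z\cap\{\Delta_{\lambda_j}=0\}$. The finitely many discarded components account for only a null set of $x$. Hence $\Lambda$ is identifying if $\mathcal Z_m$ is empty. Define
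\[
\Psi_j=\sum_{Z\in\mathcal Z_j}\deg(Z)\,\theta^{\,2N-\dim Z}.
\]
Every summand is at least $1$.

With probability at most $\theta$, the next quartic vanishes on a given $Z$, and its summand is unchanged. Otherwise the components of the intersection have dimension $\dim Z-1$. By B\'ezout's inequality \cite{heintz}, their degrees sum to at most $4\deg Z$, so their total contribution is at most $4\theta$ times that of $Z$. Thus $\mathbb E\Psi_j\le5\theta\,\mathbb E\Psi_{j-1}$. The probability of failure is at most
\[
\mathbb E\Psi_m\le(5\theta)^m\theta^{-2N}=25^N(5\theta)^{m-2N}.
\]
Since $\log25<3.3$, this proves (i).

For (ii), start instead from the variety defined by the $N$ equations $|\tilde x_k|^2=|\tilde x'_k|^2$. It is a product of $N$ irreducible quadrics in $\C^4$, so it has dimension $3N$ and degree $2^N$. The bound becomes $10^N(5\theta)^{m-N}$, and $\log10<2.4$.
\end{proof}

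\begin{remark}
By Proposition~\ref{prop:lower}(i), the leading constants $2$ and $1$ cannot be lowered, even by a designed pattern. Once drawn, the same $\Lambda$ serves almost every signal.
\end{remark}

\section{Band- and Time-Limited Signals}\label{sec:band}
As in \cite{pmsa}, a signal is \emph{$B$-band-limited} if $\tilde x$ is supported on $B$ cyclically consecutive indices. Within this class, \textbf{T2} also includes fractional delays, which multiply the $j$-th coefficient of the band by $e^{ij\psi}$ with $\psi\in\R$. In this section $N$ need not be prime.

\begin{theorem}\label{thm:band}
Let $5\le B\le N/2$. Almost every $B$-band-limited signal is determined among $B$-band-limited signals, up to trivial ambiguities, by either of the following sets of data.
\begin{enumerate}
\item[(i)] The samples at $(0,0)$ and $(1,0)$, any three samples in each Doppler bin $1,\dots,B-2$, any fourth sample in one of the bins $2,\dots,B-3$, and any one sample in bin $B-1$. These are $3B-2$ samples.
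\item[(ii)] The power spectrum and, in each Doppler bin $1,\dots,B-2$, any two samples whose delays do not differ by $N/2$. These are $2B-4$ samples.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $b=B-1$. By \textbf{T4}, we may assume that the signal and its competitor both have band $\{0,\dots,b\}$. By \textbf{P4}, we may work with the Fourier coefficients, which we rename $x=(x_0,\dots,x_b)$. The Doppler bins become the delays of $x$. Since $B\le N/2$, for $0\le p\le b$ and $z=\omega^{-k}$ we have
\[
A_x[p,k]=\sum_{|\ell|\le b-p}Y_{p,\ell}\,z^\ell,\qquad
Y_{p,\ell}=\sum_{i\ge0}x_iy_{i+p}y_{i+\ell}x_{i+p+\ell}\quad(\ell\ge0).
\]
Here $Y_{p,-\ell}$ is $Y_{p,\ell}$ with $x$ and $y$ exchanged, and entries beyond $b$ are zero. Put
\[
r_i=x_iy_i,\qquad M_p=x_0y_1y_px_{p+1},\qquad M'_p=y_0x_1x_py_{p+1}\quad(1\le p<b).
\]
Let $F$ list the data, with $\|x\|^2$ in place of $A_x[0,0]$. We use the two-dimensional torus $T$, so $d=2b$. In case (i), $G$ is generated by $T$ and the reversal $x_i\mapsto x_{b-i}$. In case (ii), $G=T$.

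\textbf{Step 0: leading parts.} In case (i), the functions $z^{-1},1,z$ are linearly independent on any three points. So, for $1\le p<b$ and $|j|\le1$, some combination $f_{p,j}$ of the samples equals $Y_{p,j}$ plus a combination of the $Y_{p,\ell}$ with $|\ell|\ge2$. Put also $f_{b,0}=r_0r_b$. In case (ii), $Y_{p,0}=\sum_ir_ir_{i+p}$ is known. The two sample points satisfy $z_1^2\ne z_2^2$, so we again obtain $f_{p,\pm1}$.

For the weights $w=(0,2,3,\dots,3)$, the leading parts of $\|x\|^2$, $f_{p,0}$, $f_{p,1}$, $f_{p,-1}$ are
\begin{equation}\label{eq:mono}
r_0,\qquad r_0r_p,\qquad M_p,\qquad M'_p .
\end{equation}

\textbf{Step 1: rank of the monomials.} We claim that the list of all $r_i,M_p,M_p'$ has rank $d$ at the all-ones point, and still has rank $d$ when one coordinate is set to zero. By symmetry, that coordinate may be taken to be some $x_j$.

Let $(\dot x,\dot y)$ be in the kernel. Subtracting a complex combination of the two directions tangent to the $T$-action, assume $\dot y_0=\dot y_1=0$. The equations $dr_i=0$ give $\dot x_i=-x_i\dot y_i$. For each $p$, one of $M_p,M'_p$ does not contain $x_j$, and its differential gives $\dot y_{p+1}=\dot y_p$. So the vector is zero, which proves the claim.

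A monomial map has constant rank where no coordinate vanishes. Lemma~\ref{lem:leading}(a) therefore gives \textbf{C1} in case (ii). Also, \eqref{eq:mono} has rank $d$ at all the points above where $r_0\neq0$.

\textbf{Step 2: condition C1 in case (i).} Use the weights $(0,0,1,\dots,1)$. The leading parts now include
\begin{equation}\label{eq:wall}
r_0+r_1,\qquad r_0r_1,\qquad r_0r_p+r_1r_{p+1}\ \ (2\le p\le b),\qquad M_p,\qquad M'_p .
\end{equation}
Let $q\in[2,b-2]$ be the delay with four samples. Take a nonzero functional on these four points that annihilates $z^{-1},1,z$. By the Vandermonde determinant, it annihilates neither $z^2$ nor $z^{-2}$. The leading part $g$ of the corresponding combination of samples thus contains both $x_0y_2y_qx_{q+2}$ and $y_0x_2x_qy_{q+2}$. We check the hypothesis of Lemma~\ref{lem:leading}(a) for \eqref{eq:wall} together with $g$. Where they are defined, write $\alpha_i=\dot x_i/x_i$, $\beta_i=\dot y_i/y_i$ and $\rho_i=\alpha_i+\beta_i$ for a kernel vector. We normalize it by $\beta_0=\beta_1=0$ as before.

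First suppose that no coordinate vanishes. The functions $r_0r_1$ and $M_pM_p'=r_0r_1r_pr_{p+1}$ give $\rho_i=(-1)^i\rho_0$. If $\rho_0=0$, the vector is zero as in Step 1. If $\rho_0\ne0$, then $r_0+r_1$ and $r_0r_2+r_1r_3$ force $r_0=r_1$ and $r_2=r_3$. This is a set of codimension two.

Next consider the hyperplane $x_j=0$ with $j\ge1$. The leading parts of \eqref{eq:wall} for the weights $w$ are \eqref{eq:mono}. If $x_j$ divided all $d\times d$ minors of \eqref{eq:wall}, it would divide those of \eqref{eq:mono}, contrary to Step 1.

Finally take a general point of $x_0=0$. The functions $r_0r_1$, $r_0+r_1$ and $M'_1$ give in turn $\dot x_0=0$, $\alpha_1=0$ and $\beta_2=0$. For $2\le p<b$, the remaining functions give $\rho_{p+1}=0$ and $\beta_{p+1}=-\alpha_p$. So the vector is a multiple of the field
\[
\alpha_2=\dots=\alpha_b=1,\qquad \beta_3=\dots=\beta_b=-1 .
\]
Every monomial is an eigenfunction of this field, and $y_0x_2x_qy_{q+2}$ has eigenvalue $1$. Hence the field does not annihilate $g$ at a general point of $x_0=0$. The hyperplanes $y_j=0$ are treated symmetrically, and \textbf{C1} follows.

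\textbf{Step 3: condition C2.} Return to the weights $w$, and take $x=D_\eta\mathbf 1=(1,\eta^2,\eta^3,\dots,\eta^3)$. Suppose that, along a sequence $\eta\to0$, there are $x'\notin Gx$ with $F(x')=F(x)$. We first show that $D_\eta^{-1}x'$ is bounded, possibly after reversal. This is clear in case (ii). In case (i), the identity
\[
\|x\|^4-A_x[0,\pm1]=\sum_{i<j}4\sin^2\!\Big(\frac{\pi(j-i)}N\Big)|x_i|^2|x_j|^2
\]
shows that one entry of $x'$ has modulus tending to $1$ and the others are $O(\eta^2)$. Since $|x'_0x'_b|=\eta^3$, the large entry is at an end, and we may take it to be $x'_0$. For $p\ge2$, a sample at delay $p$ then gives $|x_p'x'_0|\le O(\eta^3)+O(\eta^4)$. This proves boundedness.

By \eqref{eq:mono}, a limit point $\xi$ of $D_\eta^{-1}x'$ satisfies $|\xi_i|=1$ and $\xi_0\bar\xi_1\bar\xi_p\xi_{p+1}=1$. Hence $\xi\in T\mathbf 1$. After applying an element of $T$, Lemma~\ref{lem:leading}(b) gives $x'\in Gx$, a contradiction. So \textbf{C2} holds, and Lemma~\ref{lem:criterion} completes the proof.
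\end{proof}

\begin{corollary}
Theorem~\ref{thm:band} holds for signals supported on $S$ consecutive times, $5\le S\le N/2$, with $S$ in place of $B$, with delay and Doppler exchanged, and with $(|x_n|^2)_n$ in place of the power spectrum.
\end{corollary}
\begin{proof}
Apply \textbf{P2} and \textbf{P4}.
\end{proof}

\section{Summary}\label{sec:summary}
In large prime dimension, any $N^{1+o(1)}$-sized pattern above the bound of Theorem~\ref{thm:any} determines almost every waveform of known energy, and random patterns do so with the asymptotically smallest possible number of samples. For band-limited signals of any length, the delays within the Doppler bins may be chosen freely.

Several questions remain. We do not know whether the factor $(\log N/\log\log N)^2$ can be replaced by a constant, whether the origin can be omitted, or whether $2N+O(1)$ random samples suffice. The constant $N_0$ produced by the proof is large, and we have not tried to reduce it. All our results concern uniqueness. They give neither a recovery algorithm nor a quantitative bound under noise.

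\appendix
\section{Proofs of Lemmas~\ref{lem:criterion} and~\ref{lem:leading}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
We use the standard dimension theory of semialgebraic sets \cite{bcr}. Put $t=\dim T$. Let $\Sigma$ consist of the points of $\C^n$ that have at most one nonzero entry or at which $F$ has rank less than $d$. It is closed and $T$-invariant. By \textbf{C1}, the minors vanish on a complex variety of codimension at least two, so $\dim\Sigma\le2n-2$.

Points with two or more nonzero entries have $t$-dimensional $T$-orbits. The other points have an image of dimension at most one. Hence $\dim F(\Sigma)\le d-2$. Outside $\Sigma$ the fibres of $F$ have dimension $t$, so $F^{-1}(F(\Sigma))$ has dimension at most $2n-2$. This set is closed because $F$ is proper. Its complement $U$ is therefore open, connected and of full measure.

Let $x\notin\Sigma$. By the analytic constant rank theorem, $F$ maps a small neighbourhood $W$ of $x$ submersively onto a $d$-dimensional analytic submanifold, with connected $t$-dimensional fibres. The $T$-orbits are open in these fibres. So points of $W$ with the same image lie in one $T$-orbit, and points of $GW$ with the same image lie in one $G$-orbit. Call the germ of $F(W)$ at $F(x)$ the \emph{sheet} of $x$.

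For $x\in U$, the compact fibre through $x$ is thus a finite union of orbits $Gx^{1},\dots,Gx^{k}$, with $x^1=x$. Let $\nu(x)$ count those having the same sheet as $x$. Choose neighbourhoods $W_i$ of the $x^i$ as above, with the $GW_i$ disjoint. By properness, a small open ball $O$ centred at $F(x)$ satisfies $F^{-1}(O)\subset\bigcup_iGW_i$. We may also arrange that each $X_i=F(W_i)\cap O$ is a connected closed analytic submanifold of $O$.

By the identity theorem, either $X_i=X_1$, or $X_i\cap X_1$ is null in $X_1$. This has two consequences. First, $\nu$ is locally constant, hence constant on $U$. Second, for almost every $x\in U$, all orbits in the fibre have the same sheet as $x$. It remains to show that $\nu=1$.

Suppose $\nu\ge2$, and let $x$ be the point in \textbf{C2}. Choose $v_j\in U$ tending to $x$, and $v'_j\notin Gv_j$ with the same image and sheet as $v_j$. Then $\im dF(v_j')=\im dF(v_j)$. Pass to a subsequence with $v_j'\to x'$. The rank is constant near $x$, so \eqref{eq:partner} holds, and $x'=\gamma x$ for some $\gamma\in G$. For large $j$, the points $v_j$ and $\gamma^{-1}v_j'$ lie in the neighbourhood $W$ of $x$ and have the same image. They lie in one orbit, a contradiction.
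\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leading}]
(a) Each nonzero minor of the Jacobian of $f^0$ is the leading part of the corresponding minor of $f$. By the chain rule and the Cauchy--Binet formula, the $d\times d$ minors of $f$ lie in the ideal generated by those of $F$. In particular, the latter are not all zero. A nonconstant common factor $h$ of them is homogeneous, since they are. So $h^0$ is nonconstant. Leading parts are multiplicative, so $h^0$ divides every $d\times d$ minor of $f^0$. This contradicts the hypothesis.

(b) Let $f^\eta$ be $f\circ D_\eta$ with each component divided by its lowest power of $\eta$. It is $T$-invariant and tends to $f^0$ coefficientwise, which gives the first claim.

For the second, replace $\xi_\eta$ by a point of its $T$-orbit nearest to $\xi$. Then $\xi_\eta-\xi$ is orthogonal to the orbit $T\xi_\eta$ at $\xi_\eta$. Suppose $\xi_\eta\ne\xi$ infinitely often. A subsequence of the normalized differences then tends to a unit vector orthogonal to $T\xi$ at $\xi$. Since $f^\eta(\xi_\eta)=f^\eta(\xi)$, this vector is in the kernel of $df^0(\xi)$. That kernel is the tangent space of $T\xi$, a contradiction.
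\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:main}
Throughout, $N$ is a sufficiently large prime. In particular $L$ is large, and any fixed power of $L$ is $o(N)$.

\subsection{Preliminaries to the Proof}
We first spread the samples over the delays, by the standard second-moment count for lines in a finite plane.

\begin{lemma}\label{lem:direction}
We may assume that $\Lambda=-\Lambda$, and that the set $P_0$ of delays carrying at least $18L^2$ points of $\Lambda$ misses at most $N/L^2$ elements of $\Z_N$.
\end{lemma}
\begin{proof}
By \textbf{P2}, replace $\Lambda$ with $\Lambda\cup-\Lambda$. Put $\mu=|\Lambda|/N\ge36L^2$. The plane has $N(N+1)$ lines. Each point is on $N+1$ of them, and each pair of points is on one. Hence
\[
\sum_{\text{lines }\ell}\big(|\ell\cap\Lambda|-\mu\big)^2=N|\Lambda|-|\Lambda|^2/N\le\mu N^2 .
\]
One of the $N+1$ parallel classes contributes at most $\mu N$. In that class, at most $4N/\mu\le N/L^2$ lines contain fewer than $\mu/2$ points of $\Lambda$.

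If these are the lines $p=\text{const}$, we are done. Otherwise they are the lines $k+2sp=\text{const}$ for some $s$. Let $Ux$ be the Fourier transform of $(\omega^{sn^2}x_n)_n$. By \textbf{P3} and \textbf{P4}, $A_x[p,k]=A_{Ux}[k+2sp,-p]$. The unitary map $U$ normalizes $\G$. So we may replace $\Lambda$ by its image under $(p,k)\mapsto(k+2sp,-p)$.
\end{proof}

Next we choose the positions $E$ of the large entries. Given $E\subset\Z_N$, put
\[
P=\{p\in P_0:\ p\notin E-E,\ 2p\notin E-E\}.
\]
Then $P=-P$. Call $c\in E$ a \emph{neighbour} of $m\notin E$ if $m-c\in P$.

\begin{lemma}\label{lem:core}
There is a set $E$ of size $L$ with the following properties.
\begin{description}
\item[E1] For $j\le4$, two sums of $j$ elements of $E$ are equal only if their summands agree up to order.
\item[E2] For every $m\notin E$, all but at most $L/20+4$ elements of $E$ are neighbours of $m$.
\item[E3] Every $\delta\notin E-E$ equals $c_1-c_2+c_3-c_4$ for at most four quadruples in $E^4$.
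\item[E4] If $E'-E'\subset E-E$, then $E'$ lies in a translate of $E$ or of $-E$.
\end{description}
\end{lemma}
\begin{proof}
Draw $L$ independent uniform elements. The probability that they are not distinct or violate \textbf{E1} is at most $L^8/N$. For a fixed $m$, the probability that $m-c\notin P_0$ for more than $L/20$ of them is at most
\[
2^L(L^{-2})^{L/20}=N^{-1.1+o(1)} .
\]
So some $E$ satisfies \textbf{E1} and avoids this event for every $m$.

Let $m\notin E$. If $m-c=c_1-c_2$, then $c_2\notin\{c,c_1\}$, and \textbf{E1} determines $\{c,c_1\}$. This leaves at most two values of $c$. If $2(m-c)=c_1-c_2$ and $2(m-c')=c'_1-c'_2$ with $c'\ne c$, then $2c+c_1+c_2'=2c'+c_1'+c_2$. By \textbf{E1}, $c'=c_1$, which again leaves at most two values. This proves \textbf{E2}.

In \textbf{E3}, the sets $\{c_1,c_3\}$ and $\{c_2,c_4\}$ are disjoint because $\delta\notin E-E$. So \textbf{E1} determines both as multisets.

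For \textbf{E4}, translate $E'$ so that it contains $0$. Each other element is uniquely $c_1-c_2$ with $c_1\ne c_2$. By \textbf{E1}, two such elements differ by an element of $E-E$ only if they share $c_1$ or share $c_2$. If this holds pairwise, then all share $c_1$ or all share $c_2$.
\end{proof}

Fix this $E$, and note that $|P|\ge N/2$. For $p\in P$ and distinct $c,c'\in E$, call $(p,c,c')$ \emph{clean} if neither $p+c-c'$ nor $2p+c-c'$ lies in $E-E$. By \textbf{E3}, for each $p$ at most eight pairs of distinct elements fail to be clean. The indices $c$, $c'$, $c+p$, $c'-p$ are distinct, and the last two lie outside $E$. By \textbf{E2}, every element of $\Z_N$ is one of these four indices for some clean triple.

The last lemma says that the relations attached to clean triples are rigid, even after some are deleted.

\begin{lemma}\label{lem:rigid}
Let $\Omega$ be $\Z_N$ with at most one point $o$ removed. Let $R=-R\subset P$ have at most $2L/5$ elements. Let $\phi$ map $\Omega$ to an abelian group $\Gamma$, and suppose that
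\begin{equation}\label{eq:rel}
\phi(c+p)+\phi(c'-p)=\phi(c)+\phi(c')
\end{equation}
for all clean triples with $p\notin R$ whose four indices lie in $\Omega$. Then there are a homomorphism $\chi:\Z_N\to\Gamma$ and $\alpha,\beta\in\Gamma$, with $2\alpha=2\beta$, such that $\phi=\chi+\alpha$ on $\Omega\cap E$ and $\phi=\chi+\beta$ on $\Omega\setminus E$. In particular, $\phi$ is constant if $\Gamma=(\C,+)$.
\end{lemma}
\begin{proof}
Put $E^*=\Omega\cap E$ and $\Omega'=\Omega\setminus E$. Let $P^*=P\setminus R$. If a point $o\notin E$ was removed, delete also $\pm(o-E)$ from $P^*$. Then $c\pm p\in\Omega'$ for all $c\in E^*$ and $p\in P^*$. By \textbf{E1}, the removal of $o$ costs each $m\in\Omega'$ at most three neighbours. Since $L/20+4+2L/5+3<L/2$, each $m\in\Omega'$ has more than $L/2$ elements $c\in E^*$ with $m-c\in P^*$.

Let $p\in P^*$. Any two elements of $E^*$ form clean triples with a common $c'\in E^*$. By \eqref{eq:rel}, the quantity
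\begin{equation}\label{eq:psi}
\psi(p)=\phi(c+p)-\phi(c)
\end{equation}
does not depend on $c\in E^*$.

Let $m,m'\in\Omega'$ satisfy $m-m'=c-c'$ with $c,c'\in E^*$. Choose $c''\in E^*$ with $p=m-c''$ and $p'=m'-c''$ both in $P^*$. Then $c'+p=c+p'$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:incr}
\phi(m)-\phi(m')=\psi(p)-\psi(p')=\phi(c)-\phi(c').
\end{equation}

Fix $t\in\Z_N$, and put $\Omega_t=\Omega'\cap(\Omega'-t)$. Its complement has at most $2L+2$ elements. Let $X$ be a nonempty level set of $m\mapsto\phi(m+t)-\phi(m)$ on $\Omega_t$. By \eqref{eq:incr},
\[
X+(E^*-E^*)\subset X\cup(\Z_N\setminus\Omega_t).
\]
The Cauchy--Davenport inequality states that $|X+Y|\ge\min(N,|X|+|Y|-1)$ for nonempty $X,Y\subset\Z_N$; see \cite{tao}. If $X\ne\Omega_t$, it gives $|E^*-E^*|\le2L+3$. But $|E^*-E^*|>(L-1)(L-2)$ by \textbf{E1}. Hence $\phi(m+t)-\phi(m)$ is a constant $\chi(t)$ on $\Omega_t$.

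For any $t,t'$, some $m$ has $m$, $m+t$ and $m+t+t'$ all in $\Omega'$. So $\chi$ is additive, and $\phi-\chi$ is constant on $\Omega'$. It is constant on $E^*$ by \eqref{eq:psi}. One instance of \eqref{eq:rel} gives $2\alpha=2\beta$.
\end{proof}

\subsection{Proof of the Theorem}
For $p\in P$, put $K_p=\{\omega^{-k}:(p,k)\in\Lambda\}$ and $\sigma_{x,p}(z)=\sum_nx_n\overline{x_{n-p}}\,z^n$. Since $|K_p|\ge18L^2$, Lemma~\ref{lem:cheb} gives the following fact:
\begin{equation}\label{eq:sparse}
\text{a trigonometric polynomial with at most $18L^2$ terms that vanishes on $K_p$ is zero.}
\end{equation}
The samples on $\Lambda$ determine
\[
F(x)=\Big(\|x\|^2,\ \big(|\sigma_{x,p}(z)|^2\big)_{p\in P,\,z\in K_p}\Big).
\]
We apply Lemma~\ref{lem:criterion} to this map, with $G=\G$ and $d=2N-1$.

\medskip
\textbf{Step 0: leading parts.} Give weight $0$ to the indices in $E$ and weight $1$ to the others. Write $\xi=a+u$, with $a$ supported on $E$ and $u$ off $E$. Then $D_\eta\xi=a+\eta u$. Since $p\notin E-E$,
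\begin{equation}\label{eq:sp}
\sigma_{a+\eta u,p}=\eta s_p+\eta^2\sigma_{u,p},\qquad
s_p=\sum_{c\in E}\big(a_c\overline{u_{c-p}}\,z^c+\overline{a_c}\,u_{c+p}\,z^{c+p}\big).
\end{equation}
The $2L$ exponents in $s_p$ are distinct. Put $J_p=(E-E)+\{-p,0,p\}$, and let $V_p$ be the complex space of trigonometric polynomials with spectrum in $J_p$. Then $|J_p|\le3L^2$ and $|s_p|^2\in V_p$.

By \eqref{eq:sparse}, each coefficient of an element of $V_p$ is a fixed linear combination of its values on $K_p$. For a clean triple, the coefficient of $z^{p+c-c'}$ in $|s_p|^2$ is, by \textbf{E1}, the single monomial $\overline{a_c}\,\overline{a_{c'}}\,u_{c+p}u_{c'-p}$. So the following are leading parts of linear combinations of the components of $F$:
\[
M_{p,c,c'}=y_cy_{c'}x_{c+p}x_{c'-p},\qquad
M'_{p,c,c'}=x_cx_{c'}y_{c+p}y_{c'-p},\qquad
\mathsf e=\sum_{c\in E}x_cy_c .
\]

We need one more. Fix $p\in P$ and $\ell\notin J_p$. By \eqref{eq:sparse}, some functional on $\C^{K_p}$ annihilates $V_p$ and takes the value $1$ on $z^\ell$. Applied to $|\sigma_{a+\eta u,p}|^2$, it gives $\eta^3g+O(\eta^4)$. The polynomial $g$ has degree one in the variables indexed by $E$ and degree three in the others. To see that $g\neq0$, fix $c\in E$ and consider
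\[
|\sigma_{x,p}|^2=\sum_{n,n'}x_ny_{n-p}y_{n'}x_{n'-p}\,z^{n-n'} .
\]
The monomial $x_{c+\ell}y_{c+\ell-p}y_cx_{c-p}$ has weight three and occurs only for $(n,n')=(c+\ell,c)$. Its coefficient in $g$ is therefore $1$.

Let $f^0$ be the list of $\mathsf e$, $g$ and all the $M$ and $M'$.

\medskip
\textbf{Step 1: condition C1.} Consider a point of $\C^{2N}$ with at most one zero coordinate. The monomials $M$ involve the $N$ variables $y_c$ ($c\in E$) and $x_m$ ($m\notin E$). For a vector killed by every $dM$, put
\begin{equation}\label{eq:phi}
\phi(c)=-\dot y_c/y_c\quad(c\in E),\qquad \phi(m)=\dot x_m/x_m\quad(m\notin E),
\end{equation}
omitting the index $o$ of a vanishing variable if there is one. Then \eqref{eq:rel} holds, so $\phi$ is constant by Lemma~\ref{lem:rigid}. A monomial containing the variable at $o$ is linear in it, and forces that component of the vector to vanish. Thus the $M$ have rank $N-1$. The same holds for the $M'$, which involve the other $N$ variables.

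The two-dimensional joint kernel contains the field
\[
\sum_{c\in E}(x_c\partial_{x_c}+y_c\partial_{y_c})-\sum_{m\notin E}(x_m\partial_{x_m}+y_m\partial_{y_m}).
\]
It sends $\mathsf e$ to $2\mathsf e$ and $g$ to $-2g$. So $f^0$ has rank $2N-1$ at the point unless $\mathsf e=g=0$ there. The quadric $\mathsf e$ is irreducible. It does not divide $g$, which is only linear in its variables. The rank therefore drops only in codimension at least two, and Lemma~\ref{lem:leading}(a) gives \textbf{C1}.

\medskip
\textbf{Step 2: the tangent condition in the limit.} Fix $\xi=a+u\in\C^N$ with no zero entry and $g(\xi)\ne0$. By Lemma~\ref{lem:leading}(b), $F$ has rank $d$ at $x=a+\eta u$ for small $\eta$. Suppose that \textbf{C2} fails. Then, along a sequence $\eta\to0$, there are $x'\notin\G x$ satisfying \eqref{eq:partner}. We may pass to subsequences, and we may apply elements of $\G$ to $x'$.

Since $F(x')=F(x)$, we may assume that
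\[
x'\to a',\qquad \eta^{-1}\sigma_{x',p}\to s_p'\ \text{ on }K_p\quad(p\in P).
\]
Here $\|a'\|=\|a\|$ and $|s'_p|=|s_p|$ on $K_p$. By Lemma~\ref{lem:cheb}, $s'_p$ vanishes at fewer than $2L$ points of $K_p$. Let $E'$ be the support of $a'$.

Let $H_\eta$ multiply every component of $F$ except the first by $\eta^{-2}$. By \eqref{eq:sp}, the maps $\Phi_\eta=H_\eta\circ F\circ D_\eta$ tend coefficientwise to $\Phi_0=(\|a\|^2,(|s_p|^2)_p)$. The components of $\Phi_0$ span $\mathsf e$ and all the $M$ and $M'$. Since $\mathsf e(\xi)>0$, Step 1 shows that $\Phi_0$ has the maximal rank $d$ at $\xi$. Consequently
\[
H_\eta\im dF(x)=\im d\Phi_\eta(\xi)\longrightarrow\im d\Phi_0(\xi).
\]
For $v\in\C^N$, the vector $\eta H_\eta\,dF(x')v$ lies in the space on the left. Its components at delay $p$ tend to $2\re(\overline{s_p'}\,t_{p,v})$, where
\[
t_{p,v}=\sum_n\big(v_n\overline{a'_{n-p}}+a'_n\overline{v_{n-p}}\big)z^n .
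\]
Hence for each $v$ there is one vector $\dot\xi\in\C^N$ such that
\begin{equation}\label{eq:star}
\re\big(\overline{s'_p}\,t_{p,v}\big)=\re\big(\overline{s_p}\,\dot s_p\big)\quad\text{on }K_p,\ \text{ for all }p\in P.
\end{equation}
Here $\dot s_p$ is the derivative of $s_p$ in the direction $\dot\xi$, so the right side belongs to $V_p$. Take $v=e_n$ and $v=ie_n$, where $e_n$ is a standard basis vector, and combine the two equations. For all $p\in P$ and $n\in\Z_N$, we obtain
\begin{equation}\label{eq:star2}
a'_{n-p}\,z^{-n}s'_p+a'_{n+p}\,z^{n+p}\,\overline{s'_p}=b_n\quad\text{on }K_p,\ \text{ for some }b_n\in V_p .
\end{equation}

\medskip
\textbf{Step 3: the limit $a'$ is sparse.} Fix $p\in P$, and abbreviate $\alpha_n=a'_{n-p}$ and $\beta_n=a'_{n+p}$. Suppose first that $E'=\Z_N$. Put $Q=\alpha_0\beta_1z-\alpha_1\beta_0z^{-1}$. Solving \eqref{eq:star2} for $n=0,1$ gives, on $K_p$,
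\[
Qs'_p=h_1:=\beta_1zb_0-\beta_0b_1,\qquad
Qz^p\overline{s_p'}=h_2:=\alpha_0b_1-\alpha_1z^{-1}b_0 .
\]
As $Q$ has at most one zero on $K_p$, we have $h_1\ne0$. The polynomials $h_1$, $h_2$ and $Qb_n$ have at most $6L^2$ terms each, with spectra in $J^+=J_p+\{-1,0,1\}$. By \eqref{eq:star2} and \eqref{eq:sparse},
\[
\alpha_nz^{-n}h_1+\beta_nz^nh_2=Qb_n\quad\text{identically, for every }n .
\]
Take $j$ in the spectrum of $h_1$, and choose $n$ with $j-n\notin J^+$ and $j-2n\notin J^+$. Comparing coefficients of $z^{j-n}$ gives $\alpha_n=0$, a contradiction.

So $E'$ is a nonempty proper subset of $\Z_N$. Since $2p$ generates $\Z_N$, some $n$ has $a'_{n-p}\ne0=a'_{n+p}$. By \eqref{eq:star2}, $s'_p$ is then the restriction of a nonzero trigonometric polynomial with at most $3L^2$ terms. We denote it by $s'_p$ as well. By \eqref{eq:sparse}, equation \eqref{eq:star2} now holds identically.

Fix $j$ in the spectrum of $s_p'$. If $a'_{n-p}\neq0$, then either $j-n\in J_p$, or $j-n=n+p-j'$ for some $j'$ in that spectrum. Each alternative allows at most $3L^2$ values of $n$. Thus $|E'|\le6L^2$.

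\medskip
\textbf{Step 4: the support of $a'$ fits inside $E$.} The symmetric set
\[
\mathcal D=(E'-E')+(E-E)+(E-E)
\]
has at most $36L^8$ elements. Choose $p\in P$ with $p,2p\notin\mathcal D$, and apply Step 3 to this $p$.

The polynomial $s_p'$ has at least $13$ terms. Otherwise $|s'_p|^2$ would have at most $144$ terms and would equal $|s_p|^2$ by \eqref{eq:sparse}. But the clean triples give $|s_p|^2$ at least $L(L-1)-8$ terms.

Let $m,m'\in E'$. Since $2p\notin\mathcal D$, we have $a'_{m+2p}=a'_{m'+2p}=0$. Use \eqref{eq:star2} with $n=m+p$ and $n=m'+p$. For every $j$ in the spectrum of $s_p'$, it gives
\[
j-m-p\in J_p\qquad\text{and}\qquad j-m'-p\in J_p .
\]
Since $p,2p\notin\mathcal D$, these two elements lie in the same one of the three sets $E-E+\epsilon p$, $\epsilon\in\{-1,0,1\}$. At least five values of $j$ share the same $\epsilon$. So $m'-m$ is a difference of two elements of $E-E$ in at least five ways, and \textbf{E3} gives $m'-m\in E-E$.

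By \textbf{E4}, a fixed translation and possibly a reflection of $x'$ make $E'\subset E$. We apply them, and from now on Step 2 refers to the transformed sequence.

\medskip
\textbf{Step 5: the support of $a'$ is large.} We claim that $|E'|>L/5$. Suppose not. Take $m\in E'$ and $p\in P$, and put $n=m+p$. Since $2p\notin E-E$, we have $t_{p,\zeta e_n}=\zeta\overline{a'_m}\,z^n$ for $\zeta\in\C$. For one of $v=e_n$ and $v=ie_n$, the left side of \eqref{eq:star} at delay $p$ is therefore not identically zero. Fix this $v$ and the corresponding $\dot\xi=\dot a+\dot u$.

For $q\in P$ outside $R=P\cap\pm(n-E')$, we have $t_{q,v}=0$. By \eqref{eq:star} and \eqref{eq:sparse}, $\re(\overline{s_q}\dot s_q)$ vanishes identically for these $q$. So $\dot\xi$ is killed by $dM_{q,c,c'}$ for all clean triples with $q\notin R$. As $|R|\le2L/5$, Lemma~\ref{lem:rigid} shows that the function \eqref{eq:phi} is a constant $\kappa$. This means $\dot a=-\bar\kappa a$ and $\dot u=\kappa u$. By \eqref{eq:sp}, $\dot s_p=0$, which contradicts the choice of $v$.

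\medskip
\textbf{Step 6: conclusion.} Write $x'=a''+u''$, with $a''$ supported on $E$ and $u''$ off $E$. Then $a''\to a'$ and $u''\to0$. Form the polynomial $s_p$ of \eqref{eq:sp} from $(a'',u'')$. On $K_p$ it equals $\sigma_{x',p}-\sigma_{u'',p}=O(\eta+\|u''\|^2)$. By \eqref{eq:sparse}, its coefficients satisfy the same bound.

By Step 5 and \textbf{E2}, every $m\notin E$ has a neighbour $c\in E'$. For $p=m-c$, one of these coefficients is $\overline{a''_c}\,u''_m$, and $a''_c\to a'_c\ne0$. Hence $\|u''\|=O(\eta+\|u''\|^2)$, and so $u''=O(\eta)$.

Along a subsequence, $D_\eta^{-1}x'$ thus tends to some $\xi'=a'+u'$, and $f^0(\xi')=f^0(\xi)$. Every index occurs in some $M$, so $\xi'$ has no zero entry. Apply Lemma~\ref{lem:rigid} in the multiplicative group $\C^\times$, with $\phi(c)=\overline{a_c}/\overline{a'_c}$ on $E$ and $\phi(m)=u'_m/u_m$ off $E$. It gives a character $\chi$ of $\Z_N$ and numbers $\alpha,\beta$, with $\alpha^2=\beta^2$, such that
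\[
a'_c=\chi(c)\,a_c/\bar\alpha,\qquad u'_m=\beta\chi(m)\,u_m .
\]
Since $\|a'\|=\|a\|$, we have $|\alpha|=1$. After a fixed rotation and modulation of $x'$, we therefore have $\xi'=a\pm u$. The polynomial $g$ is odd in $u$, and $g(\xi')=g(\xi)\ne0$. So $\xi'=\xi$.

Lemma~\ref{lem:leading}(b) now gives $x'\in\G x$ for small $\eta$, a contradiction. Thus \textbf{C2} holds, and Lemma~\ref{lem:criterion} shows that $\Lambda$ is identifying. \qed

\end{document}
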